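# Determinants and the Sample Complexity of Mixed Solution Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

One can learn a mixed equilibrium of a large game by sampling $m$ strategies per player and solving the small game. We ask how much a freshly sampled deviation gains against the result. Consider zero-sum games whose payoff is a known bounded interaction term $u$, with at least three rows, plus unknown bounded bonuses for individual strategies. For every such $u$, we show that the optimal expected gain is $\Delta_m(u)/m$ up to a factor polylogarithmic in $m$. Here $\Delta_m(u)$ is the largest value of $|\det A|^{1/k}$ over $k\times k$ submatrices $A$ of $u$ with $k\le m$, or 1 if that is larger. The bounds match up to constants when $\Delta_m(u)$ has order $m^\alpha$ with $\alpha>0$. Every equilibrium of the sampled game attains the upper bound, which extends to general-sum and multiplayer games.

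For win–lose interactions of VC dimension $d\ge2$, the worst-case rate is $\Theta_d(m^{-1/2-1/(2d)})$. For elections with arbitrary preferences, consider learning a lottery that at most an $\varepsilon$ fraction of candidates beat by a margin above $\gamma$. For small $\varepsilon,\gamma$ and a small fixed failure probability, $\tilde\Theta(1/(\varepsilon\gamma))$ sampled candidates are necessary and sufficient, although the solution dimension can be $\Omega(1/\gamma^2)$.

## 1 Introduction

A growing literature computes economic solutions from samples, without first learning the underlying game. The simplest example is maximization: the best of $m$ sampled alternatives is beaten by a fresh one with probability at most $1/(m+1)$. Jha and Zick [16] built a general theory on this idea. They defined the *solution dimension* of a problem and showed that it bounds the number of samples needed by any consistent solver.

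Now let the alternatives be candidates in an election. If majority rule is transitive, the example applies unchanged. Otherwise there may be no Condorcet winner to learn. The classical remedy is to randomize: a *maximal lottery* always exists, as does a mixed equilibrium of a finite game. How well does a lottery computed from $m$ sampled alternatives resist a fresh one?

The solution dimension leaves this question unsettled, for two reasons.

1. It can be far too large. A lottery on the sample has as many parameters as there are samples. Even if we ignore gains of at most $\gamma$, the solution dimension of an election can be of order $1/\gamma^2$.
2. It supplies only upper bounds. Jha and Zick leave lower bounds open, along with the case in which no exact solution exists.

We show that, for mixed solutions, the subdeterminants of the payoff matrix give both upper and lower bounds.

### 1.1 Our Contributions

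Our main result, Theorem 2.4, concerns zero-sum games of the form $u(x,z)+b_1(x)-b_2(z)$. The bounded interaction term $u$ is known and has at least three rows. The bounded bonuses $b_1,b_2$ are observed only on sampled strategies. Let $R_m(u)$ be the minimax expected gain of a fresh deviation after $m$ samples. For every such $u$,

$$c\,\frac{\Delta_m(u)}{m}\ \le\ R_m(u)\ \le\ C\,\frac{\Delta_m(u)}{m}\,\ln^{7/2}(2m).$$

The logarithm disappears when $\Delta_m(u)$ has order $m^\alpha$ with $\alpha>0$. The lower bound applies to all solvers, and the upper bound is attained by solving one linear program.

The quantity $\Delta_m$ is essentially the determinant lower bound of discrepancy theory. The learning rate is therefore the hereditary discrepancy of $u$, plus one, divided by $m$, up to logarithms (Corollary 2.6). Errors of this size are usually associated with carefully designed point sets. Here the points are random, and only their weights are chosen.

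The upper bound needs neither the zero-sum assumption nor two players (Theorem 2.5). It also has a PAC form, in which a *determinant dimension* replaces the solution dimension. Section 3 derives the following worst-case rates.

| Setting | Expected gain of a fresh deviation |
|---|---|
| Zero-sum, arbitrary bounded $u$, with bonuses | $\Theta(m^{-1/2})$ |
| Zero-sum, win–lose $u$ of VC dimension $d\ge2$, with bonuses | $\Theta_d(m^{-1/2-1/(2d)})$ |
| First-price and all-pay auctions, $n$ bidders, bounded values and bids | $\tilde O(\sqrt n/m)$ per bidder |
| Elections with arbitrary preferences | $\tilde O(1/m)$ |

In the last row, the rate for maximization survives, up to logarithms, with no transitivity assumption. For elections we also prove a PAC lower bound that matches up to logarithms and uses no bonuses (Theorem 3.4).

### 1.2 Related Work

Solutions have been learned from samples in cooperative games [4, 5], hedonic games [24] and markets [18]. The framework of [16] unifies this line of work. Other works sample the uncertainty in the payoffs of a fixed set of strategies [3, 11], whereas we sample the strategies themselves.

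The closest model is that of Bopardikar et al. [6], who solve randomly sampled subgames of zero-sum games. Their distribution-free guarantees require a player to sample many more of the opponent's strategies than of her own. Daskalakis et al. [10] use sampled actions to find profiles that resist *smooth* deviations, and Lipton et al. [19] show that approximate equilibria have small supports. These bounds do not adapt to the payoff matrix. For elections, bounds of order $1/\gamma^2$ that are independent of the number of voters are known for the support of approximate maximal lotteries [9] and for the VC dimension with margin $\gamma$ [7]. We know of no earlier matrix-by-matrix characterization of the learning rate.

Our proofs combine several known tools. The determinant bound is due to Lovász, Spencer and Vesztergombi [20]. Lemma A.1 joins the ellipsoid argument for subdeterminants (see [23]) to Maurey's sampling argument and the volume estimate of Carl and Pajor [8]. Lemma A.2 is a version of the covering bound of Alon et al. [1], proved with the halving argument of [2]. The lower bound uses volume in the spirit of Hardt and Talwar [13]. That optimized weights on random points can beat the Monte Carlo rate is known in kernel quadrature [14]. The exponent in Section 3.1 corresponds to the entropy exponent of convex hulls of VC classes [25].

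### 1.3 PAC Solving

In the framework of [16], a local loss $\lambda(x,g,s)\in\{0,1\}$ records whether the instance $x$ violates the solution $s$ in the game $g$. A solver sees $m$ labelled instances drawn independently from an unknown distribution $\mathcal D$. With probability $1-\delta$, it should return a solution that a fresh instance violates with probability at most $\varepsilon$.

The solution dimension $\mathit{Sd}$ is the largest number of instances on which, for a single game, the solutions produce every loss pattern. A solver is *consistent* if no sampled instance violates its output. Such a solver needs $O((\mathit{Sd}\,\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon)$ samples.

Throughout, strategy sets are countable, and no bound depends on their size. Solvers are measurable and may be randomized. Functions extend to lotteries by expectation, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants. The notations $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors.

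### 1.4 Mixed Solution Concepts

**Equilibria.** A distribution over strategy profiles is a *coarse correlated equilibrium* if no player gains in expectation by switching to a fixed strategy. Every mixed Nash equilibrium is one.

**Maximal lotteries.** In an election, the *margin* $M(x,z)$ is the fraction of voters who prefer $x$ to $z$, minus the fraction who prefer $z$ to $x$. A lottery $q$ on a finite set of candidates is *maximal* if $M(x,q)\le0$ for every $x$ in that set. One exists by the minimax theorem [12].

## 2 A PAC Framework for Mixed Solution Concepts

### 2.1 Consistent Solvers and Their Loss

We first describe the problem from the side of one player. A *kernel* is a function $u:X\times Z\to[-1,1]$, where $X$ is her set of deviations and $Z$ is a set of outcomes. Her payoff is $v(x,z)=u(x,z)+b(x)$. The *bonus* $b$ may, for instance, be the negative of a cost.

Examples $\xi$ are drawn from a distribution $\mathcal D$ on a countable set. Each example supplies a deviation $x(\xi)$. Each $r$-tuple of examples supplies an outcome, by a fixed rule. For a sample $T=(\xi_1,\dots,\xi_m)$, let $Z(T)$ be the set of outcomes supplied by $r$-tuples from $T$, with repetitions allowed. For a lottery $q$ on $Z(T)$, define the *excess*

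$$e_T(x,q)=v(x,q)-\max_{i\le m}v(x(\xi_i),q).$$

The excess bounds the gain of a fresh deviation in both of our settings.

- In an $n$-player game, an example is a strategy profile and $r=n-1$. The set $Z(T)$ consists of the profiles of the opponents' sampled strategies. Take a coarse correlated equilibrium of the sampled game, and let $q$ be its marginal on the opponents. The player earns at least the maximum above, so deviating to $x$ gains at most $e_T(x,q)$.
- In an election, an example is a candidate, $r=1$, $u=M$ and $b=0$. A maximal lottery $q$ of the sample satisfies $M(x,q)\le e_T(x,q)$.

We use two losses. The first is the local loss with slack $\gamma$, which equals 1 when a deviation gains more than $\gamma$. The second is its integral over $\gamma>0$, the positive part of the gain. Our characterization concerns the second.

**Definition 2.1 (Optimal risk).** Given a kernel $u$, consider the zero-sum games

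$$g(x,z)=u(x,z)+b_1(x)-b_2(z),\qquad |b_1|,|b_2|\le2,$$

in which the row player maximizes. An example is a pair $(x,z)\sim\mathcal D$, labelled by $(b_1(x),b_2(z))$. The loss of a pair of lotteries $(p,q)$ is

$$L=\mathbb E_{(x,z)\sim\mathcal D}\big[(g(x,q)-g(p,q))_+ +(g(p,q)-g(p,z))_+\big].$$

We let $R_m(u)$ be the infimum, over solvers that see $m$ examples, of the supremum of $\mathbb E L$ over $b_1,b_2$ and $\mathcal D$.

### 2.2 A Dimension Theory for Mixed Solutions

**Definition 2.2 (Determinant dimension).** For a kernel $u$ and $k\ge1$, let

$$\rho_k=\sup_{x_1,\dots,x_k,\ z_1,\dots,z_k}\big|\det(u(x_i,z_j))_{i,j\le k}\big|^{1/k},\qquad \Delta_m=\max\{1,\rho_1,\dots,\rho_m\}.$$

The *determinant dimension* $\mathit{Dd}_\gamma$ is the largest $k$ with $\rho_k\ge\gamma k$, or 0 if there is none.

Hadamard's inequality gives $\rho_k\le\sqrt k$, so $\mathit{Dd}_\gamma\le1/\gamma^2$. These quantities also grow regularly.

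**Lemma 2.3.** If $1\le j\le k$, then $\rho_k\le\sqrt{ek/j}\,\rho_j$. Consequently, $\mathit{Dd}_{\gamma/\lambda}\le e\lambda^2(\mathit{Dd}_\gamma+1)$ for all $\lambda\ge1$.

*Proof.* Let $A$ be a nonsingular $k\times k$ submatrix of $u$. By the Cauchy–Binet formula, each principal minor of $AA^{\top}$ of order $j$ is at most $\binom kj\rho_j^{2j}\le(ek/j)^j\rho_j^{2j}$. Szász's inequality [15, §7.8] implies that the determinant of a positive definite matrix of order $k$ is at most its largest principal minor of order $j$, raised to the power $k/j$. This proves the first claim.

For the second, put $j=\mathit{Dd}_\gamma+1$, so that $\rho_j<\gamma j$. If $k\ge j$ and $\rho_k\ge\gamma k/\lambda$, then $k/\lambda<\sqrt{ejk}$. Hence $k<e\lambda^2j$. ∎

We can now state the main result.

**Theorem 2.4.** Let $u$ be a kernel with $|X|\ge3$.

(a) For every $m\ge1$,
$$c\,\Delta_m/m\ \le\ R_m(u)\ \le\ C\,\Delta_m\ln^{7/2}(2m)/m.$$

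(b) For $\alpha>0$, we have $R_m(u)=O(m^{\alpha-1})$ if and only if $\Delta_m=O(m^\alpha)$. If $\Delta_m=\Theta(m^\alpha)$, then $R_m(u)=\Theta(m^{\alpha-1})$.

The upper bounds hold for every solver that returns an equilibrium of the sampled game, and do not need $|X|\ge3$. The lower bound holds even for solvers that know $\mathcal D$ and $b_2$ and may put weight on unsampled strategies.

The upper bounds follow from a statement that is uniform over all lotteries on the sample.

**Theorem 2.5.** Consider the setting of Section 2.1, with any kernel, any $r\ge1$ and any distribution.

(a) If $|b|\le2$, then

$$\mathbb E_T\sup_{q\text{ on }Z(T)}\mathbb E_{\xi}\,e_T(x(\xi),q)_+\ \le\ \frac Cm\Bigg(1+\sum_{\substack{k=1,2,4,\dots\\ k\le2m}}\rho_k\,\ln^2\frac{2em}{k}\,\sqrt{\ln\frac{e(2m)^r}{k}}\Bigg).\tag{1}$$

In particular, the left side is $O(\sqrt r\,\Delta_m\ln^{7/2}(2m)/m)$.

(b) Let $b$ be arbitrary, let $\varepsilon,\gamma,\delta\in(0,1)$, and suppose that

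$$m\ \ge\ \frac C\varepsilon\Big(r\,(\mathit{Dd}_\gamma+1)\ln^3(2m)\ln\frac2\gamma+\ln\frac1\delta\Big).$$

Then, with probability at least $1-\delta$, every lottery $q$ on $Z(T)$ satisfies $\Pr_\xi[e_T(x(\xi),q)>\gamma]\le\varepsilon$.

The proof is in Appendix A. Its idea is that shattering is expensive for a convex set. If lotteries shatter $k$ deviations with slack $\gamma$, their payoff vectors contain a whole cube of side $2\gamma$. The volume of that cube forces a large subdeterminant. Small subdeterminants therefore leave few essentially different payoff vectors. For each of these, learning is just the maximization problem of the introduction.

*Proof of the upper bounds in Theorem 2.4.* Apply (1) with $r=1$ to the row player, with kernel $u$ and bonus $b_1$. Apply it also to the column player, with kernel $-u^{\top}$ and bonus $b_2$. The two kernels have the same $\rho_k$, and (a) follows.

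Suppose that $\rho_k\le Kk^\alpha$ for all $k$. Summing from the largest $k$ downwards, the sum in (1) is at most

$$K(2m)^\alpha\sum_{i\ge0}2^{-i\alpha}(i+2)^{5/2}=O_\alpha(Km^\alpha).$$

Together with the lower bound in (a), which we prove in Section 2.3, this gives (b). ∎

The *discrepancy* of a matrix $A$ is the minimum of $\|A\sigma\|_\infty$ over sign vectors $\sigma$. Let $\operatorname{disc}_m(u)$ be its supremum over submatrices of $u$ with at most $m$ rows and at most $m$ columns. The theorems of Lovász, Spencer and Vesztergombi [20] and of Jiang and Reis [17] give

$$\tfrac12\max_{k\le m}\rho_k\ \le\ \operatorname{disc}_m(u)\ \le\ C\ln(2m)\max_{k\le m}\rho_k.\tag{2}$$

Theorem 2.4 therefore has the following consequence.

**Corollary 2.6.** For every kernel with $|X|\ge3$, the risk $R_m(u)$ equals $(1+\operatorname{disc}_m(u))/m$ up to a factor polylogarithmic in $m$.

### 2.3 A Lower Bound for All Solvers

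We hide a random equilibrium in the bonuses. A solver with small loss must then predict the bonuses of strategies that it has not seen. A large determinant makes these unpredictable.

*Proof of the lower bound in Theorem 2.4(a).* Call a $k\times k$ matrix $B$ a *difference matrix* if, for some $x_0,\dots,x_k$ and $z_0,\dots,z_k$,

$$B_{ij}=u(x_i,z_j)-u(x_i,z_0)-u(x_0,z_j)+u(x_0,z_0)\qquad(1\le i,j\le k).$$

Square submatrices of difference matrices are again difference matrices. Let $\Lambda$ be the supremum of 1 and of $|\det B|^{1/k}$ over difference matrices of order $k\le m$.

*Step 1: $\Delta_m\le4\Lambda$.* Take a submatrix $A$ of $u$ of order $k$, with $2\le k\le m$. Subtract its first row from the other rows, and then its first column from the other columns. The result is a difference matrix of order $k-1$ with a border. The corner entry has absolute value at most 1, and the other border entries have absolute value at most 2. Expanding along the border gives

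$$|\det A|\le\Lambda^{k-1}+4(k-1)^2\Lambda^{k-2}\le(4\Lambda)^k.$$

Also $\rho_1\le1$. It remains to prove that $R_m(u)\ge c\Lambda/m$.

*Step 2: the case $\Lambda=1$.* Take three distinct rows. Give $x_1$ and $x_2$ probability $1/(4m)$ each, and give $x_0$ the rest. Choose $J\in\{1,2\}$ uniformly. Let $b_1(x_J)=2$, let $b_1=-2$ elsewhere, and let $b_2=0$.

Deviating to $x_J$ gains at least $2(1-p(x_J))$. With probability at least $1/2$, neither $x_1$ nor $x_2$ is sampled. On that event the output is independent of $J$, so this gain has mean at least 1. Hence $R_m(u)\ge1/(8m)$.

*Step 3: a random game for $\Lambda>1$.* Choose a difference matrix $B$ of order $k\le m$ with $|\det B|\ge(\Lambda/2)^k$. Since $B$ is nonsingular, $x_0,\dots,x_k$ are distinct, and so are $z_0,\dots,z_k$.

Let $\mathcal D_1$ give probability $1/(4m)$ to each of $x_1,\dots,x_k$ and the rest to $x_0$. Define $\mathcal D_2$ in the same way on the $z_j$, and put $\mathcal D=\mathcal D_1\times\mathcal D_2$.

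Draw $y$ uniformly from $[0,1/k]^k$, and define two lotteries by

$$p^*(x_0)=\tfrac12,\quad p^*(x_i)=\tfrac1{2k},\qquad q^*(z_0)=1-\sum_jy_j,\quad q^*(z_j)=y_j.$$

Pointwise, $\mathcal D_1\ge\frac{k}{4m}p^*$ and $\mathcal D_2\ge\frac{k}{4m}q^*$. Set

$$b_1(x)=u(x_0,q^*)-u(x,q^*),\qquad b_2(z)=u(p^*,z).$$

These bonuses lie in $[-2,2]$, and neither $\mathcal D$ nor $b_2$ depends on $y$. Writing $w=By$, we have

$$b_1(x_0)=0,\qquad b_1(x_i)=u(x_0,z_0)-u(x_i,z_0)-w_i.\tag{3}$$

*Step 4: small loss requires predicting $w$.* Let $(p,q)$ be any output. Put $G_1(x)=g(x,q)-g(p,q)$ and $G_2(z)=g(p,q)-g(p,z)$. By construction, $g(x,q^*)$ does not depend on $x$, and $g(p^*,z)$ does not depend on $z$. Therefore

$$\mathbb E_{p^*}G_1+\mathbb E_{q^*}G_2=g(p^*,q)-g(p,q^*)=0.$$

Since $a_+=(|a|+a)/2$, it follows that

$$L\ \ge\ \frac k{4m}\big(\mathbb E_{p^*}(G_1)_+ +\mathbb E_{q^*}(G_2)_+\big)\ \ge\ \frac k{8m}\,\mathbb E_{p^*}|G_1|\ \ge\ \frac1{16m}\sum_{i=1}^k|G_1(x_i)-G_1(x_0)|.$$

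By (3), $G_1(x_i)-G_1(x_0)=\hat w_i-w_i$, where

$$\hat w_i=u(x_i,q)-u(x_0,q)-u(x_i,z_0)+u(x_0,z_0).$$

The vector $\hat w$ is determined by the solver's output, and

$$L\ \ge\ \|\hat w-w\|_1/(16m).\tag{4}$$

*Step 5: $w$ cannot be predicted.* Let $S$ be the set of $i\ge1$ for which $x_i$ is sampled, and let $s=|S|$. Since $\mathbb Es\le k/4$, we have $s\le k/2$ with probability at least $1/2$. Fix such a sequence of sampled strategies, and fix the solver's coins. Both are independent of $y$. By (3), $\hat w$ is now a function of $w_S$.

The vector $w$ is uniform on a parallelepiped of volume at least $k^{-k}(\Lambda/2)^k$. Its projection onto the coordinates in $S$ is a zonotope of volume

$$k^{-s}\sum_{|J|=s}|\det B_{S,J}|\ \le\ k^{-s}2^k\Lambda^s.$$

For fixed $w_S$, the condition $\|\hat w-w\|_1\le a$ confines the other coordinates to an $\ell_1$ ball. This ball has volume $(2a)^{k-s}/(k-s)!\le(4ea/k)^{k-s}$. By Fubini's theorem,

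$$\Pr[\|\hat w-w\|_1\le a]\ \le\ 4^k(4ea/\Lambda)^{k-s}.$$

For $a=\Lambda/(256e)$, this is at most $4^k64^{-k/2}\le1/2$. Overall, $\|\hat w-w\|_1>a$ with probability at least $1/4$. By (4), the expected loss averaged over $y$ is at least $a/(64m)$. Some fixed $y$ attains this bound. ∎

## 3 Learning Mixed Solution Concepts in Specific Domains

Each application now reduces to estimating determinants. For unrestricted kernels, Hadamard's inequality gives $R_m=O(m^{-1/2})$. A kernel containing Hadamard matrices of all orders $2^j$ has $R_m=\Theta(m^{-1/2})$.

### 3.1 Win–Lose Games

Suppose that $u$ takes values in $\{0,1\}$. The *pure* problem with local loss $u(x,z)$ has solution dimension equal to the VC dimension of the sets $\{x:u(x,z)=1\}$. This dimension determines the worst-case rate for mixed equilibria.

**Theorem 3.1.** Let $d\ge2$. If these sets have VC dimension at most $d$, then $R_m(u)=O_d(m^{-1/2-1/(2d)})$. For some such $u$, we have $R_m(u)=\Theta_d(m^{-1/2-1/(2d)})$.

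*Proof.* Matoušek [21] proved that a set system on $k$ points with VC dimension at most $d$ has discrepancy $O_d(k^{1/2-1/(2d)})$. Apply the first inequality in (2) to $u^{\top}$. This gives $\Delta_m=O_d(m^{1/2-1/(2d)})$, and Theorem 2.4(b) gives the upper bound.

For tightness, let $A$ be the point–hyperplane incidence matrix of the $d$-dimensional projective space over $\mathbb F_h$. It has order $k\le2h^d$. Moreover, $AA^{\top}$ is $h^{d-1}I$ plus a nonnegative multiple of the all-ones matrix. Thus $|\det A|^{1/k}\ge h^{(d-1)/2}$.

Let $u$ be block diagonal, with one such block for each $h=2,4,8,\dots$. Then $\Delta_m=\Omega_d(m^{1/2-1/(2d)})$. Among any $d+1$ points of a hyperplane, one lies in the span of the others. So no $d+1$ points are shattered, and Theorem 2.4 completes the proof. ∎

### 3.2 Contests and Auctions

Many payoffs are averages of comparisons. We call $u$ a *comparison kernel* if

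$$u(x,z)=\mathbb E_\omega\,a_\omega\big(x,\operatorname{cmp}(s_\omega(x),s'_\omega(z))\big).$$

Here $\omega$ is a random state and $|a_\omega|\le1$. The scores $s_\omega,s'_\omega$ lie in a totally ordered set, and $\operatorname{cmp}\in\{-1,0,1\}$ is the result of comparing them.

Margins in elections have this form, with $\omega$ a random voter. So do normalized Colonel Blotto payoffs, with $\omega$ a battlefield drawn in proportion to its value.

So do first-price and all-pay auctions with values and bids in $[0,1]$ and ties broken by a fixed priority. There a strategy is a bidding function, and $\omega$ is the profile of values, which may be arbitrarily correlated. The two scores are the player's (bid, priority) pair and the lexicographically largest competing pair.

**Lemma 3.2.** A comparison kernel has $\rho_k\le\lceil\log_2 2k\rceil+1$. Hence $\mathit{Dd}_\gamma=O(\gamma^{-1}\ln(2/\gamma))$ for $\gamma\in(0,1)$.

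*Proof.* We use the standard dyadic factorization of comparisons (see [22]). Fix $k$ rows and $k$ columns. For each $\omega$, replace the scores by their ranks, written as binary strings of length $\ell=\lceil\log_2 2k\rceil$.

Take orthonormal vectors $\mathbf e_t$ indexed by nonempty binary strings $t$. Let $\bar t$ be $t$ with its last bit flipped. Let $\sigma(t)$ be $1$ if $t$ ends in 1, and $-1$ otherwise. With sums running over nonempty prefixes, define

$$\phi_\omega(x)=a_\omega(x,0)\,\mathbf e_{s_\omega(x)}+\sum_{t\text{ prefix of }s_\omega(x)}a_\omega(x,\sigma(t))\,\mathbf e_{\bar t},\qquad \psi_\omega(z)=\sum_{t\text{ prefix of }s'_\omega(z)}\mathbf e_t.$$

If the scores are equal, only the first term contributes to $\langle\phi_\omega(x),\psi_\omega(z)\rangle$. Otherwise, only the prefix ending at the first differing bit contributes. Hence $u(x,z)=\mathbb E_\omega\langle\phi_\omega(x),\psi_\omega(z)\rangle$.

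This is an inner product of two vectors of squared norm at most $\ell+1$. Gram's inequality, $|\det(\langle\phi_i,\psi_j\rangle)|\le\prod_i\|\phi_i\|\|\psi_i\|$, now gives $\rho_k\le\ell+1$. ∎

Theorem 2.5(a) gives the following.

**Corollary 3.3.** Suppose that each payoff in an $n$-player game is a comparison kernel plus a bonus in $[-2,2]$. Sample $m$ strategy profiles from any distribution, and take any coarse correlated equilibrium of the sampled game. For each player, the positive part of the gain from a fresh deviation has expectation $O(\sqrt n\,\ln^{9/2}(2m)/m)$.

The bound does not depend on the number of battlefields, types or possible bids.

### 3.3 PAC Maximal Lotteries

Call a lottery $q$ *$(\varepsilon,\gamma)$-maximal* if $\Pr_{x\sim\mathcal D}[M(x,q)>\gamma]\le\varepsilon$. As in [16], the solver may see every voter's ranking of the sampled candidates.

**Theorem 3.4.** In every election and for every $\mathcal D$, any maximal lottery $q$ of $m$ sampled candidates satisfies

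$$\mathbb E\,M(x,q)_+=O(\ln^{9/2}(2m)/m),$$

where $x\sim\mathcal D$ is fresh. Moreover, fix $0<\delta\le1/200$, and let $0<\varepsilon,\gamma\le1/200$. The worst-case number of samples needed to find an $(\varepsilon,\gamma)$-maximal lottery with probability $1-\delta$ is

(a) $\tilde\Theta(1/(\varepsilon\gamma))$ for elections;

(b) $\tilde\Theta(1/(\varepsilon\gamma^2))$ if $M$ may be any skew-symmetric kernel, observed on pairs of sampled candidates.

Any maximal lottery of the sample attains both upper bounds.

The upper bounds follow from Theorem 2.5, Lemma 3.2 and the inequality $\mathit{Dd}_\gamma\le1/\gamma^2$. The lower bounds are proved in Appendix B. Since (a) is unbounded as $\gamma\to0$, some slack is necessary.

Appendix B also shows that the loss $\mathbf 1[M(x,q)>\gamma]$ can have solution dimension $\Omega(1/\gamma^2)$ in an election. A bound through the solution dimension thus misses the true sample complexity by a factor of about $1/\gamma$.

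## 4 Conclusions and Future Work

For zero-sum games with unknown bonuses, subdeterminants determine the rate at which mixed equilibria can be learned, and solving the sampled game is nearly optimal. Three limits of this result suggest further questions.

First, a polylogarithmic gap remains in general. In particular, we do not know the exact rate for elections.

Second, the characterization concerns expected gain. For the zero–one loss at a fixed slack, our upper bound is general, but we match it only for the two classes in Theorem 3.4.

Third, the general lower bound uses both the bonuses and the zero-sum structure. It would be interesting to know which general-sum games admit equilibria that can be learned faster than their determinants suggest.

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

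[2] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

[3] E. Areyan Viqueira, C. Cousins, E. Upfal, A. Greenwald. Learning equilibria of simulation-based games. arXiv:1905.13379.

[4] M.-F. Balcan, A. D. Procaccia, Y. Zick. Learning cooperative games. *IJCAI*, 2015.

[5] E. Balkanski, U. Syed, S. Vassilvitskii. Statistical cost sharing. *NIPS*, 2017.

[6] S. D. Bopardikar, A. Borri, J. P. Hespanha, M. Prandini, M. D. Di Benedetto. Randomized sampling for large zero-sum games. *Automatica*, 2013.

[7] R. Bourneuf, P. Charbit, S. Thomassé. A dense neighborhood lemma. arXiv:2504.02992.

[8] B. Carl, A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 1988.

[9] M. Charikar, P. Ramakrishnan, K. Wang. Approximately dominating sets in elections. arXiv:2504.20372.

[10] C. Daskalakis, N. Golowich, N. Haghtalab, A. Shetty. Smooth Nash equilibria: algorithms and complexity. arXiv:2309.12226.

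[11] F. Fele, K. Margellos. Probably approximately correct Nash equilibrium learning. arXiv:1903.10387.

[12] P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.*, 1984.

[13] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[14] S. Hayakawa, H. Oberhauser, T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022. See also S. Hayakawa, arXiv:2605.05705.

[15] R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[16] T. Jha, Y. Zick. A learning framework for distribution-based game-theoretic solution concepts. arXiv:1903.08322.

[17] H. Jiang, V. Reis. A tighter relation between hereditary discrepancy and determinant lower bound. *SOSA*, 2022.

[18] O. Lev, N. Patel, V. Viswanathan, Y. Zick. The price is (probably) right: learning market equilibria from samples. arXiv:2012.14838.

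[19] R. J. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.

[20] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.

[21] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.

[22] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. arXiv:1408.1376.

[23] A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.

[24] J. Sliwinski, Y. Zick. Learning hedonic games. *IJCAI*, 2017.

[25] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A: Proof of Theorem 2.5

Fix $2m$ examples, with deviations $x_1,\dots,x_{2m}$. Form the matrix $(u(x_i,z))$ with one column for each of the $N=(2m)^r$ tuples of examples. Let $F\subseteq[-1,1]^{2m}$ be the convex hull of its columns.

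We say that $F$ *$t$-shatters* a set $I$ of coordinates if there is $a\in\mathbb R^I$ with the following property. For every $\sigma\in\{\pm1\}^I$, some $f\in F$ satisfies $\sigma_i(f_i-a_i)\ge t$ for all $i\in I$. Let $d(t)$ be the largest size of such a set.

**Lemma A.1.** There is an absolute constant $C_0\ge1$ such that, if $t>0$ and $1\le k\le d(t)$, then

$$t\le C_0\,\frac{\rho_k}{k}\sqrt{\ln(eN/k)}.$$

*Proof.* Let $Q$ be the projection of $F$ onto $k$ shattered coordinates. For every $\theta\in\mathbb R^k$, choosing $\sigma$ to agree with the signs of $\theta$ gives $\max_{f\in Q}\langle\theta,f-a\rangle\ge t\|\theta\|_1$. Since $Q$ is compact and convex, it contains $a+[-t,t]^k$. Thus $\operatorname{vol}Q\ge(2t)^k$, and the projected columns $A_1,\dots,A_N$ span $\mathbb R^k$.

Choose a probability vector $\mu$ that maximizes $\det\Sigma$, where $\Sigma=\sum_j\mu_jA_jA_j^{\top}$. Moving $\mu$ towards the $j$th vertex of the simplex changes $\ln\det\Sigma$ at rate $A_j^{\top}\Sigma^{-1}A_j-k$. This rate is nonpositive. Hence $Q'=(k\Sigma)^{-1/2}Q$ is the convex hull of $N$ points in the Euclidean unit ball.

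By the Cauchy–Binet formula,

$$\det\Sigma=\sum_{|J|=k}\det(A_J)^2\prod_{j\in J}\mu_j\ \le\ \rho_k^{2k}/k!.$$

Therefore $\operatorname{vol}Q\le(\sqrt e\,\rho_k)^k\operatorname{vol}Q'$.

Put $\ell=\ln(eN/k)\ge1$. We claim that $Q'$ is covered by at most $e^{4k}$ Euclidean balls of radius $\sqrt{\ell/k}$. If $k<\ell$, one ball suffices.

Otherwise let $j=\lceil k/\ell\rceil$, so that $j\le2k/\ell$ and $j\le k\le N$. Write a point of $Q'$ as a convex combination of the $N$ points, and sample $j$ of them independently with these weights. Their average has mean squared distance at most $1/j$ from the point. So some average of $j$ of the points lies within $\sqrt{\ell/k}$ of it. The number of such averages is at most

$$\binom{N+j-1}{j}\le(2eN/j)^j\le(2\ell e^\ell)^j\le e^{2\ell j}\le e^{4k}.$$

This proves the claim. The unit ball has volume at most $(2\pi e/k)^{k/2}$, so

$$2t\le\sqrt e\,\rho_k\cdot e^4\sqrt{2\pi e\ell}/k.\qquad∎$$

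Let $t_j=(2/3)^j$. Define $h(0)=0$ and $h(d)=d\log_2^2(2em/d)$ for $1\le d\le2m$. Put

$$H_j=\sum_{0\le i<j}h\big(d(t_i/3)\big).$$

**Lemma A.2.** For every $j\ge0$, the set $F$ is covered by at most $2^{H_j}$ balls of radius $t_j$ in $\ell_\infty$.

*Proof.* One ball suffices for $j=0$. By induction, it is enough to show that the part of $F$ in a ball with centre $a$ and radius $t$ is covered by $2^{h(d)}$ balls of radius $2t/3$, where $d=d(t/3)$.

Assign a partial sign vector to each $f$ in this part. Its $i$th entry is $+1$ if $f_i\ge a_i+t/3$, is $-1$ if $f_i\le a_i-t/3$, and is undefined otherwise. If a full sign vector $\sigma$ extends it, then $\|f-a-\sigma t/3\|_\infty\le2t/3$. So we need $2^{h(d)}$ sign vectors that together extend all members of the resulting family $P_0$.

For a family $P$ of partial sign vectors, let $s(P)$ count the coordinate sets on which $P$ displays every full sign pattern. The empty set counts whenever $P$ is nonempty. Let $P_{i,\pm}$ be the subfamily with entry $\pm1$ at $i$. Then

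$$s(P)\ge s(P_{i,+})+s(P_{i,-}).$$

Indeed, a set $I$ counted on the right omits $i$ and is counted on the left. If $I$ is counted twice on the right, then $I\cup\{i\}$ is also counted on the left.

To extend a member of $P_0$, start with $P=P_0$ and scan the coordinates in order. At $i$, guess the sign whose subfamily has the larger value of $s$, breaking ties in favour of $+1$. If the member has the opposite sign at $i$, correct the guess and replace $P$ by the subfamily with that sign. Each correction at least halves $s(P)$, and $s(P)$ stays positive. The set of corrected coordinates determines the resulting extension.

If $d=0$, then $s(P_0)\le1$ and there are no corrections. Otherwise $s(P_0)\le(2em/d)^d$, so there are at most $w=d\log_2(2em/d)$ corrections. Since $w\ge d$, the number of extensions is at most

$$\sum_{i\le w}\binom{2m}{i}\le\Big(\frac{2m}{d}\Big)^w\Big(1+\frac d{2m}\Big)^{2m}\le\Big(\frac{2em}{d}\Big)^w=2^{h(d)}.\qquad∎$$

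Now split the $2m$ indices uniformly at random into two halves $T$ and $T'$. Define

$$V_j=\max_{q\text{ on }Z(T)}\big|\{i\in T':e_T(x_i,q)>2t_j\}\big|.$$

**Lemma A.3.** For every integer $\ell\ge1$, we have $\Pr[V_j\ge\ell]\le2^{H_j-\ell}$. Consequently, $\mathbb EV_j\le H_j+2$.

*Proof.* The cover in Lemma A.2 does not depend on the split. For a lottery $q$ on $Z(T)$, the vector $(u(x_i,q))_i$ lies in $F$, and so within $t_j$ of some centre $a$. If $e_T(x_i,q)>2t_j$, then

$$a_i+b(x_i)>\max_{i'\in T}\big(a_{i'}+b(x_{i'})\big).$$

For each centre $a$, order the indices by decreasing $a_i+b(x_i)$, breaking ties by index. If $V_j\ge\ell$, then for some centre the first $\ell$ indices all belong to $T'$. For a fixed centre this has probability at most $2^{-\ell}$. A union bound gives the first claim, and summing $\min\{1,2^{H_j-\ell}\}$ over $\ell$ gives the second. ∎

*Proof of Theorem 2.5(a).* Let $T'$ be an independent second sample of size $m$. The pair $(T,T')$ can be generated by drawing $2m$ examples and splitting them at random. By Jensen's inequality, the left side of (1) is at most

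$$\frac1m\,\mathbb E\sup_q\sum_{i\in T'}e_T(x_i,q)_+.$$

The excess is at most 6, and every real $a\le6$ satisfies $a_+\le6\sum_{j\ge0}t_j\mathbf 1[a>2t_j]$. Condition on the $2m$ examples. By Lemma A.3 and the identity $\sum_{j>i}t_j=2t_i$, the conditional expectation of the supremum is at most

$$6\sum_{j\ge0}t_j(H_j+2)=36+12\sum_{i\ge0}t_i\,h\big(d(t_i/3)\big).$$

Terms with $d(t_i/3)=0$ vanish. Group the others by the power of two $k\le2m$ for which $k\le d(t_i/3)<2k$. Within one group, $h(d(t_i/3))\le2k\log_2^2(2em/k)$. By Lemma A.1, each $t_i$ in the group is at most $3C_0\rho_k\sqrt{\ln(eN/k)}/k$. The $t_i$ decrease geometrically, so their sum over the group is at most three times this bound. This proves (1).

Finally, the sum in (1) has $O(\ln(2m))$ terms, and Lemma 2.3 gives $\rho_k\le\sqrt{2e}\,\Delta_m$ for $k\le2m$. This yields the simplified bound. ∎

*Proof of Theorem 2.5(b).* Let $j$ be the least integer with $2t_j\le\gamma$. Then $j=O(\ln(2/\gamma))$, and $t_i>\gamma/2$ for $i<j$.

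Let $i<j$ and $k=d(t_i/3)\ge1$. Lemma A.1 gives $\rho_k\ge\gamma k/\lambda$, where $\lambda=6C_0\sqrt{r\ln(2em)}$. Lemma 2.3 then gives $k\le e\lambda^2(\mathit{Dd}_\gamma+1)$. Hence, for every choice of the $2m$ examples, $H_j$ is at most a fixed number

$$H=O\big(r\,(\mathit{Dd}_\gamma+1)\ln^3(2m)\ln(2/\gamma)\big).$$

Suppose that the conclusion fails for $T$, and fix a lottery witnessing this. For large enough $C$ we have $\varepsilon m\ge8$. By Chebyshev's inequality, with probability at least $1/2$ a second sample contains at least $\varepsilon m/2$ deviations whose excess is above $\gamma$. In that case $V_j\ge\varepsilon m/2$.

By Lemma A.3, the failure probability is therefore at most $2\cdot2^{H-\varepsilon m/2}$. This is at most $\delta$ under the assumed bound on $m$. ∎

## Appendix B: Lower Bounds for PAC Maximal Lotteries

**The election.** Let $K\ge5$ be odd. The candidates are $0,1,\dots,K$, and every voter ranks 0 last. Each candidate $i\ge1$ receives a sign $\eta_i$ and a vector $\tau_i\in\{\pm1\}^K$. All of these are uniform and independent.

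There is one voter for each triple consisting of a vector $f\in\{\pm1\}^K$, a starting corner of the square $\{\pm1\}^2$, and a tie-breaking order. She places candidate $i$ at the corner

$$P_i=\eta_i\big(\operatorname{sgn}\langle\tau_i,f\rangle,\ f_i\big).$$

She ranks the corners counterclockwise from her starting corner, and uses her tie-breaking order within each corner. Her ranking of the sampled candidates depends only on the data $(\eta_i,\tau_i)$ of those candidates.

Fix $f$ and average over the other two choices. A corner precedes its counterclockwise neighbour with probability $3/4$, while equal or opposite corners give margin zero. So the margin of $i$ over $j$ is $\det(P_i,P_j)/4$.

By symmetry, $\mathbb E_f[\operatorname{sgn}\langle\tau_i,f\rangle f_j]=\theta\tau_{ij}$, where $\theta=\mathbb E|f_1+\dots+f_K|/K$. Khintchine's inequality gives $\theta\ge1/\sqrt{2K}$. Hence

$$M(i,j)=\frac\theta4\,\eta_i\eta_j(\tau_{ij}-\tau_{ji})\qquad(i,j\ge1).\tag{5}$$

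**An unsampled candidate.** Condition on the sampled sequence, on the solver's coins, and on the data of all candidates except one unsampled $i\ge1$. The output $q$ is then fixed. Suppose that $q_i\le1/2$, and write $q'=(q_j)_{j\ne0,i}$. By (5),

$$M(i,q)=q_0+\frac\theta4\,\eta_i(Y-a),\qquad Y=\sum_{j\ne0,i}q_j\eta_j\tau_{ij},$$

where $a$ is a fixed number.

The Paley–Zygmund inequality, with $\mathbb EY^4\le3\|q'\|_2^4$, gives $\Pr[|Y|\ge\|q'\|_2/2]\ge3/16$. Since $Y$ is symmetric, $\Pr[|Y-a|\ge\|q'\|_2/2]\ge3/32$. The sign $\eta_i$ is independent of $Y$. So, with probability at least $3/64$,

$$M(i,q)\ \ge\ q_0+\frac{\theta}{8\sqrt K}\|q'\|_1\ \ge\ \frac{\theta}{16\sqrt K}\ >\ \frac1{23K}.\tag{6}$$

The second inequality uses $q_0+\|q'\|_1\ge1/2$.

**The lower bound in Theorem 3.4(a).** Let $K$ be the largest odd integer that is at most $1/(23\gamma)$. Give each candidate $i\ge1$ probability $200\varepsilon/K$, and give candidate 0 the rest.

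Suppose that $m\le K/(1600\varepsilon)$. By Markov's inequality, with probability at least $1/2$ at most $K/4$ of the candidates $1,\dots,K$ are sampled. In that case at least $3K/4-1\ge K/2$ of them are unsampled and have $q_i\le1/2$.

By (6), the expected fraction of $1,\dots,K$ with $M(i,q)>\gamma$ is at least $3/256>1/100$. This fraction therefore exceeds $1/200$ with probability greater than $1/200$. When it does, these candidates have total probability greater than $\varepsilon$. Averaging over the random election gives a fixed election on which the solver fails with probability greater than $\delta$. Thus $\Omega(1/(\varepsilon\gamma))$ samples are necessary. ∎

**The lower bound in Theorem 3.4(b).** Define $M$ directly by (5) with $\theta=2$, and put $M(i,0)=-M(0,i)=1$ for $i\ge1$. This is a skew-symmetric kernel. The first two inequalities in (6) now give $M(i,q)\ge1/(8\sqrt K)$. Take the largest odd $K<1/(64\gamma^2)$ and repeat the argument. ∎

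**The solution dimension.** In the election above, give each voter one more independent uniform sign $f_0$. For every $\tau\in\{\pm1\}^K$, add a candidate placed at $(\operatorname{sgn}\langle\tau,f\rangle,f_0)$. The same calculation shows that the margin of candidate $i$ over this new candidate is $-\theta\eta_i\tau(i)/4$, where $\tau(i)$ is the $i$th entry of $\tau$.

If $\gamma<\theta/4$, the new candidates, viewed as solutions, produce every loss pattern on $1,\dots,K$. Since $\theta\ge1/\sqrt{2K}$, the solution dimension with slack $\gamma$ can be $\Omega(1/\gamma^2)$. ∎
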